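# Maximal families of solutions of algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the irreducible components, and their dimensions, of the variety of invariant Lagrangian subspaces of an arbitrary real symplectic matrix. For a homogeneous discrete-time algebraic Riccati equation with non-singular state and weight matrices, the maximal families of solutions correspond to those components that contain a graph subspace. If the system is reachable and the weight is positive definite, every component does, and the families are labelled by an explicit list of closed-loop Jordan structures. If the associated Stein equation is also solvable, we decide in which maximal families the generic solution is spurious in the sense of Alpago and Ferrante.

## I. Introduction

The work of Willems [13], Coppel [3] and Shayman [12] describes the solutions of an Algebraic Riccati Equation (ARE) by means of invariant subspaces. When eigenvalues are repeated, these subspaces may form a singular variety with many pieces of different dimensions, and the correspondence does not say what the pieces are.

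We study this question for the homogeneous ARE
$$Q=A^\top QA-A^\top QB(R+B^\top QB)^{-1}B^\top QA, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $R=R^\top\in\mathbb R^{k\times k}$ are non-singular and $B\in\mathbb R^{n\times k}$. For $(A,B)$ reachable and $R>0$, Alpago and Ferrante [1] showed that each symmetric solution $P$ of the Stein equation
$$APA^\top-P=BR^{-1}B^\top \tag{2}$$
produces a family of solutions of (1). Precisely, if $\Pi$ is the orthogonal projector onto an $A$-invariant subspace $\mathscr S$, then
$$Q=[(I-\Pi)P(I-\Pi)]^+ \tag{3}$$
is a solution with kernel $\mathscr S$. They also exhibited a *spurious* solution, that is, one not of the form (3). This raises the question of which families make up the whole solution set. The intrinsic candidates are its irreducible components, which we call *maximal families*.

The closest earlier results are the following. Shayman [11] proved that the invariant subspaces of a given Jordan type form a manifold. Crawley-Boevey and Sauter [4] desingularized Grassmannians of submodules, whose components are closures of some of these manifolds, without listing which ones. The components of maximal dimension were counted by Steinberg and Shimomura; see Precup and Tymoczko [10], who ask for a description of all components in the setting of parabolic Hessenberg varieties. Hahn, Nebe, Stanojkovski and Sturmfels [7] found all components for nilpotent matrices of order at most 8, and treated Jordan blocks of equal size. For invariant Lagrangian subspaces, Freiling, Mehrmann and Xu [5] gave existence and uniqueness criteria and a parametrization. We know of no general classification of the components in either setting.

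The paper has three main results.

1. We list the irreducible components of the variety of invariant subspaces of any real or complex nilpotent matrix (Theorem III.1).
2. We solve the corresponding Lagrangian problem for eigenvalues on the unit circle, with arbitrary sign characteristic (Theorems IV.1 and IV.2). This gives the maximal families of (1) (Theorem V.1). In general a determinant test tells which components contain solutions. For $(A,B)$ reachable and $R>0$, all of them do (Corollary V.1).
3. In the latter case, when (2) is solvable, we decide which maximal families are generically spurious (Theorem V.2). Formula (3) may be dense in only an exponentially small fraction of them.

**Notation.** $M^\top$, $M^*$ and $M^+$ denote the transpose, conjugate transpose and pseudo-inverse of a matrix. All varieties, including complex Grassmannians, are regarded as real varieties with the real Zariski topology, and their dimensions are real. A property is *generic* on an irreducible variety if it holds on a non-empty Zariski-open subset. The *type* of a matrix at an eigenvalue is the partition formed by the sizes of its Jordan blocks there. For a partition $\mu$, $\mu'_j$ is the number of parts that are at least $j$. A subspace is *isotropic* if the given form vanishes on it, and *Lagrangian* if it equals its orthogonal complement.

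## II. Solutions and chains of invariant subspaces

By a solution of (1) we mean a real symmetric solution with $R+B^\top QB$ non-singular. Set
$$G=BR^{-1}B^\top,\qquad \Sigma=\begin{bmatrix}A&-GA^{-\top}\\0&A^{-\top}\end{bmatrix},\qquad L_Q=\operatorname{im}\begin{bmatrix}I\\Q\end{bmatrix}.$$
The matrix $\Sigma$ preserves the standard symplectic form $\omega$ of $\mathbb R^{2n}$. Let $\operatorname{Lag}(\Sigma)$ be the variety of its invariant Lagrangian subspaces. The next lemma and the spectral reduction that follows it are classical [5], [8].

**Lemma II.1.** *The map $Q\mapsto L_Q$ identifies the solution set of (1) with the Zariski-open subset of $\operatorname{Lag}(\Sigma)$ formed by the subspaces transversal to $0\oplus\mathbb R^n$. The restriction of $\Sigma$ to $L_Q$ is similar to the closed-loop matrix $A_Q=(I+GQ)^{-1}A$.*

*Proof.* The matrices $R+B^\top QB$ and $I+GQ$ are non-singular together, and (1) reads $Q=A^\top QA_Q$. The equality $\Sigma\left[\begin{smallmatrix}I\\Q\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\Q\end{smallmatrix}\right]K$ is equivalent to $(I+GQ)K=A$ and $Q=A^\top QK$. Since $A$ is non-singular, the first of these forces $I+GQ$ to be non-singular. ∎

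Let $E_z$ be the generalized eigenspace of $\Sigma$ at $z$, taken over $\mathbb F=\mathbb R$ if $z$ is real and over $\mathbb F=\mathbb C$ otherwise. The form $\omega$ pairs $E_z$ with $E_{1/z}$. Hence $L\in\operatorname{Lag}(\Sigma)$, complexified when necessary, is determined by the subspaces $U=L\cap E_z$ of $V=E_z$ with $|z|\le1$ and $\operatorname{Im}z\ge0$. These can be chosen independently, as follows.

- **Case 1:** $|z|<1$. Here $U$ is any subspace invariant under $N=\Sigma-zI$, and $L\cap E_{1/z}$ is its annihilator. If $L=L_Q$, the types of $N$ on $U$ and $V/U$ are the types of $A_Q$ at $z$ and $1/z$.
- **Case 2:** $|z|=1$, $z\ne\pm1$. Here $U$ is Lagrangian for the Hermitian form $\langle x,y\rangle=i\omega(x,\bar y)$ and invariant under the self-adjoint map $N=i\log(\Sigma/z)$.
- **Case 3:** $z=\pm1$. Here $U$ is Lagrangian for $\langle x,y\rangle=\omega(x,y)$ and invariant under the skew-adjoint map $N=\log(\Sigma/z)$.

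Thus $\operatorname{Lag}(\Sigma)$ is a product of varieties, denoted by $\operatorname{Inv}(N)$ in Case 1 and by $\operatorname{Lag}(N)$ in Cases 2 and 3.

In each case $N$ is nilpotent on $V$. Let $b_j$ be its number of Jordan blocks of size $j$, and let $\ell_j=\sum_{i\ge j}b_i$. Let $m_1<\dots<m_p$ be the distinct block sizes, and set $m_0=0$ and $V_j=N^jV$. Writing $N^{-1}$ for preimages, we have
$$\dim(V_{j-1}\cap N^{-1}W)=\dim W+\ell_j\qquad(W\subseteq V_j). \tag{4}$$

A *chain* is a sequence of subspaces $U_j\subseteq V_j$, $j\ge0$, such that
$$NU_j\subseteq U_{j+1}\subseteq U_j .$$
This device is modelled on the desingularizations of [2], [4]. Every member of a chain is invariant. We write $\pi$ for the map sending a chain to $U_0$, and say that the chain lies over $U_0$. For $j\ge1$, the member $U_j$ can be replaced by any subspace between
$$U_j^-=NU_{j-1}+U_{j+1}\quad\text{and}\quad U_j^+=U_{j-1}\cap V_j\cap N^{-1}U_{j+1}. \tag{5}$$

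We shall recognize components by the following criterion.

**Lemma II.2.** *Let $\pi:Z_c\to\mathscr X$ be finitely many analytic semialgebraic maps from connected analytic manifolds, whose images cover a variety $\mathscr X$. Suppose that for each $c$ there is a non-empty Zariski-open set $O_c\subseteq\mathscr X$ disjoint from all $\pi(Z_{c'})$ with $c'\ne c$. Then the Zariski closures $\mathscr X_c$ of the sets $\pi(Z_c)$ are the distinct irreducible components of $\mathscr X$, and $\dim\mathscr X_c=\dim\pi(Z_c)$.*

*Proof.* The analytic functions on $Z_c$ form an integral domain, so $\mathscr X_c$ is irreducible. The $\mathscr X_c$ cover $\mathscr X$, and $O_c$ lies in $\mathscr X_c$ and misses all the others. Finally, Zariski closure preserves the dimension of a semialgebraic set. ∎

## III. Eigenvalues off the unit circle

A *splitting* of the type of $N$ is a pair of partitions $(\mu,\nu)$ obtained as follows.

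1. Choose $J\subseteq\{1,\dots,p\}$. For each $s\in J$, remove from the type one part $m_s$ and, if $s>1$, one part $m_{s-1}$. There must be enough parts for all these removals.
2. For each $s\in J$, choose an integer $r_s$ with $m_{s-1}<r_s<m_s$. Give the part $r_s$ to $\mu$ and the part $m_{s-1}+m_s-r_s$ to $\nu$.
3. Distribute the remaining parts arbitrarily between $\mu$ and $\nu$.

The partition $\mu$ determines the splitting. If $\chi$ denotes the indicator function of $J$, the number of splittings is
$$\sum_J\ \prod_{s\in J}(m_s-m_{s-1}-1)\ \prod_{s=1}^p\bigl(b_{m_s}+1-\chi(s)-\chi(s+1)\bigr). \tag{6}$$

For integers $0\le a_j\le\ell_j$, let $Z_a$ be the set of chains with $\dim U_{j-1}/U_j=a_j$ for all $j\ge1$. Given $U_j,U_{j+1},\dots$, the quotient $U_{j-1}/U_j$ is any $a_j$-dimensional subspace of the $\ell_j$-dimensional space $(V_{j-1}\cap N^{-1}U_j)/U_j$. Thus $Z_a$ is an iterated Grassmann bundle. It is connected, and its dimension over $\mathbb F$ is
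$$d(a)=\sum_j a_j(\ell_j-a_j).$$

**Theorem III.1.** *Let $N$ be nilpotent over $\mathbb F=\mathbb R$ or $\mathbb C$. As $(\mu,\nu)$ ranges over the splittings, the sets $\pi(Z_{\mu'})$ cover $\operatorname{Inv}(N)$, and their Zariski closures $\mathscr X_\mu$ are its distinct irreducible components. Moreover,*
$$\dim\mathscr X_\mu=[\mathbb F:\mathbb R]\,d(\mu').$$
*For generic $U\in\mathscr X_\mu$, the types of $U$ and $V/U$ are $\mu$ and $\nu$, and*
$$U\cap V_{m_s}=N^{m_s}U\ \text{ for all }s,\qquad \dim\,(U\cap V_1)/NU\le1. \tag{7}$$

*Proof.* **Covering.** Consider a chain in $Z_a$ and put $c_j=\ell_j-a_j$. Two moves are available, neither of which changes $U_0$.

If $a_j<a_{j+1}$, then $\dim U_j^-/U_{j+1}\le a_j<a_{j+1}$. So $U_j$ can be shrunk by one dimension. This changes $d(a)$ by $b_j+2(a_{j+1}-a_j-1)$.

If $c_j<c_{j+1}$, consider the space $(V_{j-1}\cap N^{-1}U_j)/U_j$. In it, $U_{j-1}/U_j$ has codimension $c_j$, while $(V_j\cap N^{-1}U_{j+1})/U_j$ has dimension $c_{j+1}$. Hence $U_j^+\neq U_j$, and $U_j$ can be enlarged by one dimension. This changes $d(a)$ by $b_j+2(c_{j+1}-c_j-1)$.

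Every invariant $U$ has a chain over it, namely $U_j=N^jU$. Choose a chain over $U$ that maximizes $d(a)$. On each interval $I_s=\{j:m_{s-1}<j\le m_s\}$ the number $\ell_j$ is constant. The two moves show that adjacent entries of $a$ in $I_s$ differ by at most one, and that they can be exchanged to give another maximizing chain. All permutations within the intervals are therefore realized by maximizing chains. It follows that any two entries in $I_s$ differ by at most one. Since $b_{m_s}>0$, no maximizing chain admits a move at $j=m_s$, and so
$$\min_{I_s}a\ge\max_{I_{s+1}}a,\qquad \min_{I_s}c\ge\max_{I_{s+1}}c, \tag{8}$$
where the right-hand sides are zero for $s=p$.

Arrange each interval in decreasing order. Then $a=\mu'$ for a partition $\mu$. Let $J$ be the set of $s$ for which $a$ is not constant on $I_s$. The partition $\mu$ has exactly $\chi(s)$ parts strictly between $m_{s-1}$ and $m_s$, and $x_s=a_{m_s}-a_{m_s+1}$ parts equal to $m_s$. The second inequality in (8) says that
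$$x_s+\chi(s)+\chi(s+1)\le b_{m_s}.$$
Thus $\mu$ comes from a splitting.

**A model.** Given a splitting, fix a Jordan decomposition of $V$. Let $U^\circ$ be the sum of the blocks given to $\mu$ in step 3 and of one cyclic subspace for each $s\in J$, defined as follows. Let $x,x'$ generate the removed blocks of sizes $m=m_s$ and $m'=m_{s-1}$, with $x'=0$ if $s=1$. Take the invariant subspace generated by $N^{m-r_s}x+x'$. It has dimension $r_s$. The quotient of the two blocks by it is generated by $x$ and has dimension $m+m'-r_s$. Hence $U^\circ$ and $V/U^\circ$ have types $\mu$ and $\nu$.

Within this summand, for $j\le m'$,
$$\dim(U^\circ\cap V_j)=(m+m'-2j)-(m+m'-r_s-j)=r_s-j=\dim N^jU^\circ,$$
and for $j\ge m$ both spaces vanish. For $j=1$ only the summand with $s=1$ contributes to $(U^\circ\cap V_1)/NU^\circ$, and it contributes one dimension. So $U^\circ$ satisfies (7).

**Separation.** Let $u_j=\dim N^jU^\circ$ and
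$$O_\mu=\{U:\ \dim N^{m_s}U\ge u_{m_s}\ge\dim(U\cap V_{m_s}),\ \ 0\le s\le p\}.$$
This set is Zariski-open and contains $U^\circ$. Every chain over $U$ satisfies $N^jU\subseteq U_j\subseteq U\cap V_j$. If $U\in O_\mu$, this gives $\dim U_{m_s}=u_{m_s}$, which fixes the sum of $a$ over each $I_s$. For a splitting, the sequence $\mu'$ is non-increasing and varies by at most one on $I_s$, so these sums determine it. Lemma II.2 now gives the components.

**Dimension and generic types.** On $\mathscr X_\mu$ we have $\dim N^jU\le u_j$, with equality at $U^\circ$. Hence the generic type is $\mu$, and $U_j=N^jU_0$ on a dense open subset of $Z_{\mu'}$. There $\pi$ is injective, which gives the dimension. The conditions (7) are Zariski-open and hold at $U^\circ$. Finally, passing to annihilators maps $O_\mu$ onto the set $O_\nu$ associated with $N^\top$ and the splitting $(\nu,\mu)$. So the generic type of $V/U$ is $\nu$. ∎

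**Remark 1.** For type $(4,2,2)$, the splittings with $|\mu|=4$ have $\mu=(4),(3,1),(2,2)$, and $d(\mu')=4$ for each. These are the three components found by computer in [7].

## IV. Eigenvalues on the unit circle

We now treat Cases 2 and 3. We use the canonical forms of [6], [9], according to which $V$ is an orthogonal sum of invariant subspaces of two kinds.

- A *signed block* is a Jordan block of size $m$ with a generator $x$ and a sign $\sigma=\pm1$. In Case 2, $\langle N^ix,x\rangle=\sigma\delta_{i,m-1}$. In Case 3, $m$ is even and $\langle N^ix,x\rangle=(-1)^{m/2}\sigma\delta_{i,m-1}$.
- A *hyperbolic summand*, which occurs only in Case 3, is a sum $M\oplus\widehat M$ of two isotropic Jordan blocks of the same odd size, in duality with each other.

The space $V_j$ carries the non-degenerate form $\langle N^jx,N^jy\rangle_j=\langle N^jx,y\rangle$, for which $N$ is again self-adjoint or skew-adjoint. In Case 2 this form is Hermitian. In Case 3 it is symplectic for even $j$ and symmetric for odd $j$. By the canonical form, the absolute value of its signature (zero for a symplectic form) is
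$$e_j=\Bigl|\sum\sigma\Bigr|,\quad\text{summed over the signed blocks with $m>j$ and $m-j$ odd}.$$
Lagrangian subspaces exist only if $e_0=0$, which we assume. For (1) this is automatic, since $Q=0$ is a solution.

Let $\perp_j$ denote the orthogonal complement in $V_j$. For $v\in V_{j+1}$ and $y\in V_j$ we have $\langle v,Ny\rangle_{j+1}=\langle v,y\rangle_j$. Hence, for $X\subseteq V_j$ and $W\subseteq V_{j+1}$,
$$(NX)^{\perp_{j+1}}=X^{\perp_j}\cap V_{j+1},\qquad W^{\perp_j}=V_j\cap N^{-1}(W^{\perp_{j+1}}). \tag{9}$$

A chain is *isotropic* if each $U_j$ is a maximal isotropic subspace of $V_j$. In Case 3, an odd $j<m_p$ with $e_j=0$ is called a *neutral level*. The Lagrangian subspaces of such a $V_j$ form two disjoint Zariski-closed sets, called *rulings*. Two Lagrangians lie in the same ruling exactly when their intersection has even codimension in each. We write $\varepsilon_j$ for the ruling of $U_j$, and $\varepsilon$ for the list of these over all neutral levels. Finally, put
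$$q_j=\tfrac12(\ell_{j+1}-e_j-e_{j+1}),\qquad 
D=\begin{cases}\sum_{j\ge0}q_j(q_j+2e_j)&\text{in Case 2},\\[2pt] \tfrac12\sum_{j\ge0}q_j\bigl(q_j+2e_j+(-1)^j\bigr)&\text{in Case 3}.\end{cases} \tag{10}$$

**Lemma IV.1.** *The isotropic chains form a compact analytic manifold $Z$ of dimension $D$, and $\pi(Z)=\operatorname{Lag}(N)$. In Case 2, $Z$ is connected. In Case 3, it has exactly one connected component $Z_\varepsilon$ for each $\varepsilon$. Every isotropic chain satisfies $NU_j^{\perp_j}\subseteq U_{j+1}$.*

*Proof.* We start with a standard observation. Let $X$ be maximal among invariant isotropic subspaces. If $N$ were non-zero on $X^\perp/X$, the image of its last non-zero power would be invariant and isotropic, and $X$ could be enlarged. So $NX^\perp\subseteq X$. Then $X^\perp/X$ has no non-zero isotropic vector, and $X$ is maximal isotropic.

Let $U_j$ be invariant and maximal isotropic in $V_j$. Then $NU_j^{\perp_j}\subseteq U_j\cap V_{j+1}$, and by (9) these two spaces are each other's orthogonal complements in $V_{j+1}$. Extend the first to an invariant maximal isotropic subspace $U_{j+1}$. It satisfies $NU_j\subseteq U_{j+1}\subseteq U_j$. By induction, $\pi$ is onto.

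Now suppose that $U_{j+1},U_{j+2},\dots$ are given, and let $W=U_{j+1}^{\perp_{j+1}}$. By (9) and the observation, $W^{\perp_j}=V_j\cap N^{-1}U_{j+1}$ contains $W$. An allowed $U_j$ lies in $W^{\perp_j}$, and so contains $W$ by maximality. This gives $NU_j^{\perp_j}\subseteq U_{j+1}$. It also shows that the allowed $U_j$ correspond exactly to the maximal isotropic subspaces of $W^{\perp_j}/W$. This space is non-degenerate, has dimension $\ell_{j+1}-e_{j+1}=2q_j+e_j$, and has the same signature as $V_j$.

Thus $Z$ is an iterated bundle. For a symplectic form the fibre is the connected Lagrangian Grassmannian, of dimension $q_j(q_j+1)/2$. Otherwise it is the Stiefel manifold of isometries $\mathbb F^{q_j}\to\mathbb F^{q_j+e_j}$. This is connected unless $\mathbb F=\mathbb R$, $e_j=0$ and $q_j>0$, in which case its two components are the rulings. Adding the dimensions gives (10). ∎

For an isotropic chain define
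$$h_j=\dim U_{j+1}-\dim NU_j^{\perp_j}\ge0 .$$
If $h_j=0$, then $U_j$ determines $U_{j+1}$. We now construct a *model chain* with all $h_j=0$.

Separately among the signed blocks of even size and those of odd size, match the $i$-th largest positive block with the $i$-th largest negative block, as long as both exist. Define chains in the resulting summands as follows.

- **(a)** In an unmatched signed block, $U_j$ is the invariant subspace of $V_j$ of dimension $\lfloor\frac12\dim V_j\rfloor$.
- **(b)** In a matched pair with generators $x,x'$ and sizes $m\ge m'$, the vector $u=N^{(m-m')/2}x+x'$ satisfies $\langle N^iu,u\rangle=0$ for all $i$. It generates an invariant Lagrangian $U_0$. Put $U_j=N^jU_0$ for $j\le m'$. For $j\ge m'$ at most one block remains, and we continue as in (a).
- **(c)** In a hyperbolic summand, $U_j=N^jM$.

Each of these is an isotropic chain with all $h_j=0$. Among the blocks of a given parity and of size greater than $j$, those of the less frequent sign are matched with blocks of size greater than $j$. So the summands with non-zero signature at level $j$ all have signatures of the same sign. The direct sum of the chains is therefore an isotropic chain.

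**Theorem IV.1.** *In Case 2, with $e_0=0$, the variety $\operatorname{Lag}(N)$ is connected and irreducible, and has dimension $D$.*

*Proof.* It is the image of the connected manifold $Z$. The model chain shows that all $h_j$ vanish on a dense open subset of $Z$, and $\pi$ is injective there. ∎

In Case 3 we must decide which $Z_\varepsilon$ give components. Call $s\in\{1,\dots,p\}$ *balanced* if the signs of the even blocks of size at least $m_s$ sum to zero. Let $\kappa$ be the number of balanced $s$ with $m_s$ even. Call a set $J$ of balanced indices *admissible* if

- $m_{s-1}$ and $m_s$ are both odd for every $s\in J$, and
- $b_{m_s}\ge4$ whenever $s,s+1\in J$.

A neutral level $j$ with $b_{j+1}=0$ is called a *link*. For a link, $e_{j+2}=0$ and $\ell_{j+1}=\ell_{j+2}$. By (4), the space $Y=V_j\cap N^{-1}U_{j+2}$ then lies in $V_{j+1}$ and has dimension $\frac12\dim V_j$. It is Lagrangian in $V_j$, because $\langle x,y\rangle_j=-\langle Nx,Ny\rangle_{j+2}$ for $x,y\in V_{j+1}$. Since $U_j\cap Y=U_{j+1}^+$, the parity of
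$$g_j=\dim U_{j+1}^+-\dim U_{j+1}$$
depends only on $\varepsilon_j$ and $\varepsilon_{j+2}$, and changes when exactly one of them changes. (If $V_{j+2}=0$, there is no $\varepsilon_{j+2}$.) We call the link *twisted* if $g_j$ is odd.

By (9), $g_j\le h_j$, and $U_{j+1}^+$ is the orthogonal complement of $U_{j+1}^-$ in the symplectic space $V_{j+1}$. Hence any vector of $U_{j+1}^+$ lies in some Lagrangian that can replace $U_{j+1}$.

**Lemma IV.2.** *Let $j$ be a neutral level, and let $\tau$ be the number of twisted links among $j-2$ and $j$ in a given isotropic chain. If $2\tau>b_j$, there is an isotropic chain over the same $U_0$ in which $\varepsilon_j$ is changed and all other rulings are unchanged.*

*Proof.* Let $C_-=U_{j-1}^+$ if $j-2$ is a twisted link, and $C_-=U_{j-1}$ otherwise. Let $C_+=U_{j+1}^+$ if $j$ is a twisted link, and $C_+=U_{j+1}$ otherwise. The subspaces
$$C_-/U_j\qquad\text{and}\qquad(V_j\cap N^{-1}C_+)/U_j$$
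lie in the $\ell_j$-dimensional space $(V_{j-1}\cap N^{-1}U_j)/U_j$. By (4), their dimensions add up to at least
$$\tfrac12\ell_j+\tfrac12\ell_{j+1}+\tau=\ell_j-\tfrac12b_j+\tau>\ell_j .$$
So there is $v\in V_j\setminus U_j$ with $v\in C_-$ and $Nv\in C_+$.

Replace $U_{j-1}$ and $U_{j+1}$, if necessary, so that $v\in U_{j-1}$ and $Nv\in U_{j+1}$. This changes neither $U_0$ nor any ruling. Now $v\in U_j^+=(U_j^-)^{\perp_j}$, so $U_j^-$ lies in the hyperplane $U_j\cap v^{\perp_j}$ of $U_j$. This hyperplane is contained in one Lagrangian of each ruling. Both lie between $U_j^-$ and $U_j^+$, so either can serve as $U_j$. ∎

Call $\varepsilon$ *normal* if its twisted links are exactly the levels $m_{s-1}$, $s\in J$, for some admissible $J$. The neutral levels that are not links are the $\kappa$ levels $m_s-1$ with $s$ balanced and $m_s$ even. By descending induction on $j$, the rulings at these levels and the set of twisted links can be prescribed arbitrarily, and they determine $\varepsilon$. So each admissible $J$ has exactly $2^\kappa$ normal lists $\varepsilon$.

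**Theorem IV.2.** *In Case 3, the sets $\pi(Z_\varepsilon)$ with $\varepsilon$ normal cover $\operatorname{Lag}(N)$, and their Zariski closures are its distinct irreducible components. Each admissible $J$ contributes exactly $2^\kappa$ components, all of dimension $D-|J|$.*

*Proof.* **Covering.** Over a given $U$, choose an isotropic chain with the fewest twisted links. Suppose one of them lies in the range $m_{s-1}\le j<m_s$. Then $s$ is balanced, and all odd levels of this range are neutral.

At an odd $j$ with $m_{s-1}<j<m_s$ we have $b_j=0$, so Lemma IV.2 applies whenever $j-2$ or $j$ is twisted. It moves the twist from one of these levels to the other, or removes it if the other is not a link, or cancels two twists.

If $m_s$ were even, we could move the twist upwards and remove it, since $m_s-1$ is not a link. If $m_{s-1}$ were even, we could move it downwards and remove it, since $m_{s-1}-1$ is not a link. By minimality, both sizes are odd. Moreover, the range contains exactly one twist, which can be placed at any of the levels $m_{s-1},m_{s-1}+2,\dots,m_s-2$.

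Suppose that the ranges of $s$ and $s+1$ both contain a twist and $b_{m_s}=2$. Place the twists at $m_s-2$ and $m_s$. Lemma IV.2 with $j=m_s$ cancels them, contrary to minimality. As $b_{m_s}$ is even, the indices of the ranges containing a twist form an admissible set. Moving each twist to the bottom of its range gives a normal $\varepsilon$.

**A model.** Let $J$ be admissible. For each $s\in J$, combine two hyperbolic summands of sizes $m=m_s$ and $m'=m_{s-1}$. Admissibility ensures that there are enough of them. Write their sum as $M\oplus\widehat M$, where $M$ has generators $x,x'$ of sizes $m,m'$.

Let $S\subset M$ be the invariant subspace generated by $Nx+x'$. It has dimension $m-1$. As $M/S$ is cyclic, the annihilator $\widehat S\subset\widehat M$ of $S$ is cyclic of dimension $m'+1$. On this summand, replace the model chain (c) by
$$U_j=N^jS\oplus N^j\widehat S\quad(j\le m'),\qquad U_j=N^jM\quad(j>m'). \tag{11}$$
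Since $N^{m'}S=N^{m'+1}M$, this is an isotropic chain with $h_{m'}=1$ and all other $h_j=0$. Since $m-m'\ge2$, it also has $U_{m'+1}^+=U_{m'}\ne U_{m'+1}$.

The resulting chain in $V$ therefore has $g_j=h_j=1$ for $j=m_{s-1}$, $s\in J$, and $h_j=0$ elsewhere. Its list $\varepsilon$ is normal, with the given $J$.

Consider the isometry that is $-I$ on one signed block of size $m$ and the identity on the other summands. For odd $j$, its determinant on $V_j$ is $-1$ exactly when $j<m$. It therefore changes $\varepsilon_j$ exactly for $j<m$, and it preserves all $g_j$ and $h_j$. Applying such isometries, from the largest size downwards, gives a model for each of the $2^\kappa$ normal lists belonging to $J$.

**Separation.** Let $T$ be the set of neutral levels with $b_j+b_{j+1}>0$. For a normal $\varepsilon$, every neutral level outside $T$ is an untwisted link. Hence a normal $\varepsilon$ is determined by its restriction to $T$. Let $O_\varepsilon$ be the set of $U\in\operatorname{Lag}(N)$ such that, for all $j\in T$, the space $N^jU$ is Lagrangian in $V_j$ and lies in the ruling $\varepsilon_j$.

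As $N^jU$ is always isotropic in $V_j$, this set is Zariski-open. Every isotropic chain over $U\in O_\varepsilon$ has $U_j=N^jU$ for $j\in T$. So $O_\varepsilon$ misses $\pi(Z_{\varepsilon'})$ for all other normal $\varepsilon'$.

The model lies over a point of $O_\varepsilon$. Indeed, at a neutral level each summand has zero signature, which gives $U_j=N^jU_0$ in (a) and (b). The same equality always holds in (c). It holds in (11) unless $m'<j<m$, and such a $j$ is not in $T$. Lemma II.2 now gives the components.

**Dimension.** On $Z_\varepsilon$ we have $h_j\ge g_j\ge1$ at each twisted link. By the model, there is a dense open subset $Z^\circ$ on which $h_j=1$ at these $|J|$ levels and $h_j=0$ elsewhere. On $Z^\circ$, the space $U_j$ determines $U_{j+1}$ except at a twisted link, where $U_{j+1}/NU_j$ is a line in the plane $(U_j\cap V_{j+1})/NU_j$. So the fibres of $\pi|_{Z^\circ}$ have dimension at most $|J|$. Conversely, since $g_j=1$, each of these lines can be varied independently with all other members of the chain fixed. The fibres therefore have dimension exactly $|J|$. ∎

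**Remark 2.** For $A=B=I_2$ and $R=\operatorname{diag}(1,-1)$, equation (1) reduces to $QRQ=0$. Its solutions form the two lines $\{tvv^\top: t\in\mathbb R\}$ with $v=(1,\pm1)^\top$. Here $N$ has two blocks of size 2 with opposite signs, and $\kappa=D=1$. For type $(3,3,1,1)$ the theorem gives two components of different dimensions, 4 and 3.

## V. Maximal families of solutions

A *label* $c$ consists of a splitting $(\mu_z,\nu_z)$ for each eigenvalue of $\Sigma$ in Case 1, and a normal list $\varepsilon_z$, with admissible set $J_z$, for each eigenvalue in Case 3. Let $Z_c$ be the product of the corresponding manifolds of chains, including the manifolds $Z$ of Case 2. It is connected and has a natural map $\pi$ to $\operatorname{Lag}(\Sigma)$. Let $\mathscr X_c$ be the Zariski closure of the image, and let
$$\mathscr Q_c=\{Q=Q^\top: L_Q\in\mathscr X_c\}.$$
A subscript $z$ indicates the eigenvalue to which a quantity belongs.

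**Theorem V.1.** *Assume that $A$ and $R=R^\top$ are non-singular. The $\mathscr X_c$ are the distinct irreducible components of $\operatorname{Lag}(\Sigma)$, and the non-empty $\mathscr Q_c$ are the distinct maximal families of solutions of (1). The dimension of $\mathscr X_c$, and of $\mathscr Q_c$ if it is non-empty, is*
$$\sum_{\text{Case 1}}[\mathbb F_z:\mathbb R]\,d_z(\mu_z')+\sum_{\text{Case 2}}D_z+\sum_{\text{Case 3}}(D_z-|J_z|). \tag{12}$$
*Write the subspaces of $\pi(Z_c)$ as $\operatorname{im}\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ with $X,Y\in\mathbb R^{n\times n}$. Then $\mathscr Q_c$ is non-empty if and only if $\det X\ne0$ at some point, equivalently at almost every point, of $Z_c$. The matrices $YX^{-1}$ so obtained from all labels are all the solutions of (1).*

*Proof.* Apply Lemma II.2 to the products of the coverings and separating open sets of Theorems III.1, IV.1 and IV.2. The components of a Zariski-open subset are its non-empty intersections with the $\mathscr X_c$, and they have the same dimensions. Such a subset meets $\mathscr X_c$ exactly when it meets $\pi(Z_c)$. The result follows from Lemma II.1 and the analyticity of $\pi$. ∎

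**Remark 3.** The description of $\operatorname{Lag}(\Sigma)$ used only that $\Sigma$ is real symplectic and has an invariant Lagrangian subspace $L$. By a Cayley transform it also applies to real Hamiltonian matrices with such a subspace.

No label can be excluded on the basis of the canonical form alone. Indeed, choose a Lagrangian subspace transversal to $L$ and to one point of each component. In a symplectic basis adapted to this subspace and $L$, the matrix $\Sigma$ has the form of Section II with $G$ symmetric. Factoring $G=BR^{-1}B^\top$ gives an equation (1) with all $\mathscr Q_c$ non-empty.

Under the assumptions of [1], the determinant test is unnecessary.

**Corollary V.1.** *Let $(A,B)$ be reachable, $A$ non-singular and $R>0$. The maximal families of (1) are in bijection with the choices of a splitting $(\mu_z,\nu_z)$ for each eigenvalue $z$ of $\Sigma$ with $|z|<1$ and $\operatorname{Im}z\ge0$. Their number is the product of the numbers (6), and their dimensions are given by the first sum in (12). For a generic $Q$ in a family, $A_Q$ has type $\mu_z$ at $z$ and type $\nu_z$ at $1/z$.*

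*Proof.* We need two classical facts [8]: every invariant Lagrangian is a graph, and the factors of Cases 2 and 3 are points. We include short proofs.

Let $(0,y)\in L\in\operatorname{Lag}(\Sigma)$, and let $\zeta$ be a point of the unit circle that is not an eigenvalue of $\Sigma$. The upper-right block of $(\Sigma-\zeta I)^{-1}$ is $-\bar\zeta(A-\zeta I)^{-1}G(A-\zeta I)^{-*}$. Since $L$ is invariant and isotropic and $R>0$, we get $y^\top(A-\zeta I)^{-1}B=0$ for all such $\zeta$. Reachability gives $y=0$.

Now let $Q$ be a solution, and put $R_Q=R+B^\top QB$ and $W=I+R_Q^{-1}B^\top QA(\zeta I-A)^{-1}B$. Equation (1) gives $W^*R_QW=R$, so $R_Q>0$. Suppose that $|z|=1$ and $Q(A-zI)v=0$. Evaluating the quadratic forms in (1) at $v$ gives $B^\top Qv=0$, and then (1) gives $Qv=zA^\top Qv$. By reachability, $Qv=0$. By induction, $Q$ vanishes on the generalized eigenspace of $A$ at $z$. Thus $L_Q\cap E_z$ contains $L_0\cap E_z$, and equals it by dimension. ∎

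We finally compare the maximal families with formula (3). Let $\alpha_z$ and $\beta_z$ be the types of $A$ at $z$ and $1/z$; either may be empty. We write $\alpha\sqsubseteq\nu$ if every part of $\alpha$ occurs in $\nu$ with at least the same multiplicity.

**Theorem V.2.** *Let $(A,B)$ be reachable, $A$ non-singular and $R>0$, and assume that (2) has a solution. Then $\Sigma$ has type $\alpha_z\cup\beta_z$ at $z$. The generic solution in the maximal family labelled by $(\mu_z,\nu_z)$ has the form (3) if*
$$\text{for every }z,\qquad \alpha_z\sqsubseteq\nu_z\quad\text{or}\quad\beta_z\sqsubseteq\mu_z. \tag{13}$$
*Otherwise, the generic solution in that family is spurious.*

*Proof.* **Reduction to one eigenvalue.** Evaluating (2) on a left eigenvector shows, by reachability, that $A$ has no eigenvalue on the unit circle. The invariant Lagrangian complements of $L_0=\mathbb R^n\oplus0$ are the spaces $L^P=\operatorname{im}\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]$, where $P=P^\top$ solves (2). For $Q$ as in (3) we have $QPy=y$ for $y\in\mathscr S^\perp$, so
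$$L_Q=(\mathscr S\oplus0)\oplus\{(Py,y):y\in\mathscr S^\perp\}.$$
Conversely, if $L_Q=(L_Q\cap L_0)\oplus(L_Q\cap L^P)$, a dimension count shows that $L_Q$ has this form with $\mathscr S=\ker Q$.

Fix $z$ in Case 1, and let $V=E_z$ and $M=L_0\cap V$. Then $M$ has type $\alpha=\alpha_z$ and has invariant complements, which have type $\beta=\beta_z$. Call $U\in\operatorname{Inv}(N)$ *decomposed* if $U=(U\cap M)\oplus(U\cap M')$ for some invariant complement $M'$ of $M$. Such a decomposition passes to annihilators and complex conjugates. So $Q$ has the form (3) exactly when all the spaces $L_Q\cap E_z$ are decomposed.

**Sufficiency.** Suppose that $\alpha\sqsubseteq\nu$, and fix a complement $M'$. The parts created in step 2 of a splitting are not block sizes of $N$. So the model $U^\circ$ of Theorem III.1 can be chosen inside $M'$.

Consider the subspaces $U$ with $U\cap M=0$ whose projection $U'$ on $M'$ satisfies $U'\cap N^mM'=N^mU'$ for all parts $m$ of $\alpha$. They form a Zariski-open set, which contains $U^\circ$ by (7). Such a $U$ is the graph of a map $U'\to M$ commuting with $N$. The component of this map in a block of size $m$ factors through $U'/N^mU'\subseteq M'/N^mM'$. It extends to $M'$, because the ring $\mathbb F[t]/(t^m)$ is self-injective. The graph of the extended map is an invariant complement of $M$ containing $U$. Thus $U$ is decomposed.

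The case $\beta\sqsubseteq\mu$ follows by taking annihilators, which exchanges $\alpha$ with $\beta$ and $\mu$ with $\nu$.

**Necessity.** Let $U\in\mathscr X_\mu$ have the generic properties of Theorem III.1, and suppose that $\dim(U\cap M)$ is minimal on $\mathscr X_\mu$, which is also a generic property. Assume that $U=S\oplus S'$ with $S\subseteq M$ and $S'\subseteq M'$. We show that $S=0$ or $S'=M'$. These imply $\alpha\sqsubseteq\nu$ and $\beta\sqsubseteq\mu$, respectively.

Let $\varphi:M\to M'$ commute with $N$. The automorphism $x+y\mapsto x+\varphi x+y$ of $M\oplus M'$ acts on chains, so it preserves $\mathscr X_\mu$. The image of $U$ meets $M$ in $\{x\in S:\varphi x\in S'\}$. By minimality,
$$\varphi S\subseteq S'\quad\text{for every such }\varphi. \tag{14}$$
Let $m=m_1$. By (7), $S\cap N^mM=N^mS$ and $S'\cap N^mM'=N^mS'$. Suppose that $S\ne0$ and $S'\ne M'$.

First, $S\subseteq NM$. Otherwise some vector of $S$ projects to a generator of a Jordan block of $M$. This generator can be sent to any vector of $M'\cap\ker N^m$, so (14) gives $M'\cap\ker N^m\subseteq S'$. Then, for $y\in M'$, the relation $N^my\in S'$ implies $N^my\in N^mS'$ and hence $y\in S'$. By nilpotency $S'=M'$, which was excluded.

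Second, $M'\cap\ker N\subseteq S'$. Indeed, a non-zero $v\in M'\cap\ker N$ equals $N^{m-1}y$ for some $y\in M'$. Also $S\not\subseteq N^mM$, since otherwise $S=N^mS=0$. Mapping a generator of a suitable block of $M$ to $y$, and the other blocks to zero, therefore gives $\varphi S\ne0$. This invariant subspace of $\operatorname{span}\{y,\dots,N^{m-1}y\}$ contains $v$, so $v\in S'$ by (14).

By the first fact, $(S\cap NM)/NS\neq0$. Choose $y\in M'\setminus S'$ with $Ny\in S'$. By the second fact, $Ny\notin NS'$, so $(S'\cap NM')/NS'\ne0$. Hence $\dim\,(U\cap V_1)/NU\ge2$, contradicting (7). ∎

**Corollary V.2.** *Under the assumptions of Theorem V.2, the solutions (3) are Zariski dense in the solution set if and only if, for each pair $z,1/z$ of eigenvalues of $A$, all Jordan blocks of $A$ at these two eigenvalues have the same size.*

*Proof.* Condition (13) is automatic at $z$ if $\alpha_z$ or $\beta_z$ is empty, so let both be non-empty. If all parts are equal, a splitting removes at most one of them, and (13) follows by counting the rest. Otherwise there are different parts $m$ of $\alpha_z$ and $m'$ of $\beta_z$. Giving all parts equal to $m$ to $\mu_z$, and all other parts to $\nu_z$, violates (13). ∎

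**Remark 4.** In the counterexample of [1] we have $\alpha=\beta=(2)$. There are five maximal families, of dimensions $0,1,2,1,0$, and the solutions (3) are Zariski dense in each.

The situation can be very different. Let $A$ be a Jordan matrix with blocks of sizes $1,3,\dots,2r-1$ at $1/2$ and of sizes $2,4,\dots,2r$ at $2$, and let $B=R=I$. Then (2) has a block-diagonal solution, and $\Sigma$ has type $(2r,2r-1,\dots,1)$ at $1/2$. There are $4^r$ maximal families, and only $2^{r+1}-1$ of them satisfy (13). In all the others the generic solution is spurious.

## References

[1] D. Alpago and A. Ferrante. Families of solutions of algebraic Riccati equations. arXiv:1801.09557, 2018.

[2] G. Cerulli Irelli, E. Feigin, and M. Reineke. Desingularization of quiver Grassmannians for Dynkin quivers. *Adv. Math.*, 245, 2013.

[3] W. A. Coppel. Matrix quadratic equations. *Bull. Austral. Math. Soc.*, 10, 1974.

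[4] W. Crawley-Boevey and J. Sauter. On quiver Grassmannians and orbit closures for representation-finite algebras. arXiv:1509.03460, 2015.

[5] G. Freiling, V. Mehrmann, and H. Xu. Existence, uniqueness, and parametrization of Lagrangian invariant subspaces. *SIAM J. Matrix Anal. Appl.*, 23:1045–1069, 2002.

[6] I. Gohberg, P. Lancaster, and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.

[7] M. A. Hahn, G. Nebe, M. Stanojkovski, and B. Sturmfels. Subspaces fixed by a nilpotent matrix. arXiv:2207.00802, 2022.

[8] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[9] P. Lancaster and L. Rodman. Canonical forms for symmetric/skew-symmetric real matrix pairs under strict equivalence and congruence. *Linear Algebra Appl.*, 406, 2005.

[10] M. Precup and J. Tymoczko. Hessenberg varieties of parabolic type. arXiv:1701.04140.

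[11] M. A. Shayman. On the variety of invariant subspaces of a finite-dimensional linear operator. *Trans. Amer. Math. Soc.*, 274:721–747, 1982.

[12] M. A. Shayman. Geometry of the algebraic Riccati equation, Parts I and II. *SIAM J. Control Optim.*, 21, 1983.

[13] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16, 1971.
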